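# Self-Enforcing Frequency Control through MTDC Transmission Systems: The Optimal Controller for Independent Log-Concave Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that share frequency reserves through a multi-terminal HVDC (MTDC) grid usually presume that every AC area generates what it is told to. We determine what can be achieved when each area minimizes its own long-run cost and no payments are made. We use the linearized MTDC model with quadratic generation costs. The disturbances are constant and independent, with smooth, strictly log-concave densities. A design is called self-enforcing if, for every disturbance, no operator gains by deviating from it. We find the least expected cost of a self-enforcing design over all causal controllers, for any number of areas and any convex grid cost. When the grid cost consists of line losses and converter ratings, this optimum is attained by a globally convergent controller that needs no communication and no grid model. Finally, we consider $n$ identical Gaussian areas without grid cost. Relative to full cooperation, the cost of a self-enforcing design is at least $n$ if reserves depend only on the total imbalance, which is no better than isolated operation. It is at least $2n/(1+\sqrt n)$ for linear designs, and asymptotically $\sqrt{8n/(\pi\ln n)}$ at the optimum.

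## 1. Introduction

A main argument for MTDC grids is that asynchronous AC systems can pool their imbalances and so activate fewer reserves. With quadratic costs, pooling $n$ similar and independent areas divides the expected cost by $n$. Asynchronous areas are, however, run by different operators. Each pays for its own generation, and an outsider cannot tell a higher load from a withheld reserve. It is therefore unclear how much of this saving a controller can deliver.

The control literature has mainly treated cooperative operators. Dai et al. (2010) share primary reserves by consensus. Andreasson et al. (2015) let the converters emulate an AC network, and obtain nominal frequencies and least-cost generation in a high-gain limit. Andreasson et al. (2017) extend this result to more detailed models, and Watson and Lestas (2021) obtain optimal sharing in hybrid AC/DC networks. All of these works prescribe the generation controllers. Liu et al. (2022) consider incentives for HVDC frequency support, and rely on payments.

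Allocation without payments has been studied in economics. Sprumont (1991) characterized the uniform rationing rule, and Moulin (2017) and Chen (2026) study its extension to symmetric convex constraints. These results are axiomatic. The closest optimality result is due to Alonso et al. (2014). For two privately informed agents that share a resource, they show that it is optimal to cap each request at a level that depends on the other. Gan et al. (2023) solve a related two-agent problem. Amador and Bagwell (2013) give a Lagrangian proof that caps are optimal for one agent even if wasteful penalties are available. Hartline and Roughgarden (2008) study such penalties for indivisible goods. We borrow the contingent caps and the Lagrangian method from this literature.

Frequency control raises several further difficulties. There are $n$ areas, coupled through a network, with imbalances of either sign. A controller can use frequency errors as penalties, as droop control does. An operator can also manipulate the dynamics, for example by oscillating its generation. We solve the resulting problem for the model of Andreasson et al. (2015).

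- For independent disturbances with smooth, strictly log-concave densities, we find the least expected cost of a self-enforcing design (Theorem 8). The bound covers nonlinear, time-varying and centralized controllers. The optimal steady state is almost surely unique and has no frequency error.
- If the grid cost consists of line losses and converter ratings, a local PI controller with voltage-dependent limits attains the bound. It converges globally for all positive gains, and no unilateral dynamic deviation from it is profitable (Theorems 3 and 4).
- The least-cost sharing sought by Andreasson et al. (2015) cannot be made self-enforcing by any controller (Theorem 10). For identical areas we quantify what can be saved instead (Theorem 11 and Corollary 12).

Section 2 gives the model and the objective. Section 3 presents and analyzes the controller. Section 4 compares it with pooling and with linear control, and Section 5 concludes.

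## 2. Model and problem setup

### 2.1 Notation

The vector of $n$ ones is $1_n$, and $s_+=\max(s,0)$. The projection onto an interval $[a,b]$ is $\operatorname{sat}_{[a,b]}$. Deleting entry $i$ of $d$ gives $d_{-i}$, and replacing it by $\theta$ gives $(\theta,d_{-i})$. The symbols $\mathbb E$, $\partial$ and $\dagger$ denote expectation, subdifferential and pseudoinverse. Time averages are written $\langle z\rangle_T=\frac1T\int_0^Tz(t)\,dt$.

### 2.2 Model

Consider $n\ge2$ AC areas, each attached to one terminal of a connected MTDC grid. All variables are deviations from an operating point, and the nominal DC voltage is one per unit. The model of Andreasson et al. (2015) is

$$C\dot V=-\mathcal L_RV+P^{\rm inj},\tag{1}$$

$$m_i\dot\omega_i=P_i^{\rm gen}+d_i-P_i^{\rm inj}.\tag{2}$$

Here $V_i$ is the DC voltage, $\omega_i$ the frequency, $P_i^{\rm gen}$ the generation and $P^{\rm inj}_i$ the power injected into the DC grid. The capacitances in $C=\operatorname{diag}(C_i)$ and the inertias $m_i$ are positive, and $\mathcal L_R$ is the Laplacian of the line conductances. The disturbance $d_i$ is constant, and is positive for a surplus.

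A *converter controller* is any causal rule that sets $P^{\rm inj}$ from all frequencies, all voltages and any messages sent by the operators. It may also send messages. A *strategy* of operator $i$ is any causal rule that sets $P_i^{\rm gen}$ and its messages from $d_i$, the frequencies, the voltages, the injections and the messages it receives. The only restriction on information is that **nobody but operator $i$ measures $d_i$ or $P_i^{\rm gen}$**.

A *design* is a converter controller together with a prescribed strategy for each operator. We consider designs and deviations for which the closed loop has a unique solution on $[0,\infty)$ with locally integrable powers. The initial state does not depend on $d$.

Operator $i$ has the long-run cost

$$J_i=\liminf_{T\to\infty}\Big\langle\tfrac12f_i(P_i^{\rm gen})^2+g_i(\omega_i)\Big\rangle_T,\tag{3}$$

where $f_i>0$. The function $g_i\ge0$ is continuous, vanishes exactly at zero, and tends to infinity as $|\omega_i|\to\infty$.

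**Definition 1.** A design is *self-enforcing* if the following hold for every $d\in\mathbb R^n$.

1. Under the prescribed strategies, $\omega$, $V$, $P^{\rm gen}$ and $P^{\rm inj}$ converge, and their limits are Borel functions of $d$.
2. No operator can lower its cost by a unilateral change of strategy.

Write $x(d)$ and $\omega^\infty(d)$ for the limits of $P^{\rm inj}$ and $\omega$, and let $u=d-x$. By (1) and (2), $1_n^Tx=0$ and $P^{\rm gen}\to-u$. The prescribed strategies thus give

$$J_i(d)=\tfrac12f_iu_i(d)^2+g_i(\omega_i^\infty(d)).\tag{4}$$

A *grid cost* is a closed convex function $H:\mathbb R^n\to[0,\infty]$ such that $H(0)=0$, and $H(x)=\infty$ whenever $1_n^Tx\ne0$. Infinite values can encode steady-state line and converter limits. The main example is

$$H_\kappa(x)=\begin{cases}\frac\kappa2x^T\mathcal L_R^\dagger x&\text{if }1_n^Tx=0\text{ and }|x_i|\le\bar P_i\text{ for all }i,\\ \infty&\text{otherwise,}\end{cases}\tag{5}$$

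with $\kappa>0$ and converter ratings $\bar P_i\in(0,\infty)$. In steady state $x^T\mathcal L_R^\dagger x=V^T\mathcal L_RV$, which is the ohmic loss of the incremental currents.

**Objective 1.** For random $d$, find a self-enforcing design that minimizes

$$\mathcal J=\mathbb E\Big[\sum_{i=1}^nJ_i(d)+H(x(d))\Big].$$

**Assumption 1.** The $d_i$ are independent, with densities $p_i=\exp(-U_i)$, where $U_i:\mathbb R\to\mathbb R$ is continuously differentiable and strictly convex.

Gaussian and logistic densities qualify, and all such densities have finite moments of every order. The designer knows $p_i$ and $f_i$. Assumption 1 is in force throughout Section 3, except in Lemma 6.

**Remark 1.** Definition 1 requires an equilibrium for each $d$, that is, an ex post equilibrium. Proposition 9 shows that, for globally convergent time-invariant designs with continuous steady states, an equilibrium in expected costs cannot do better.

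## 3. Self-enforcing secondary frequency control

### 3.1 Controller structure

The controller is built from the mean excess functions

$$e_i^+(s)=\mathbb E[d_i-s\mid d_i>s],\qquad e_i^-(s)=\mathbb E[s-d_i\mid d_i<s].$$

We first record their standard properties, omitting the index $i$. Let $\bar F(s)=\int_s^\infty p$ and $h=p/\bar F$.

**Lemma 1.** *The function $h$ is strictly increasing, and $U'<h<1/e^+$. The function $e^+$ is continuously differentiable, with $-1<(e^+)'<0$ and $e^+(s)\ge\mathbb Ed-s$. The mirrored statements hold for $e^-$.*

*Proof.* By strict convexity, $1/h(s)=\int_0^\infty\exp(U(s)-U(s+z))\,dz$ is strictly decreasing, and $p(s)=\int_s^\infty U'p>U'(s)\bar F(s)$. Moreover,

$$e^+(s)\bar F(s)=\int_s^\infty\bar F=\int_s^\infty\frac ph<\frac{\bar F(s)}{h(s)}.$$

Differentiating the first equality gives $(e^+)'=he^+-1\in(-1,0)$. Finally, $\mathbb E[d\mid d>s]\ge\mathbb Ed$. ∎

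Each converter computes a *request* $r_i$ by a PI law, and the local operator is asked to cover the part that is not granted:

$$r_i=K_i^\omega\omega_i+K_i^I\eta_i,\qquad\dot\eta_i=\omega_i,\qquad P_i^{\rm gen}=P_i^{\rm inj}-r_i.\tag{6}$$

The gains $K_i^\omega,K_i^I>0$ are arbitrary. For a local DC voltage $v$, define an upper limit $B_i(v)$ and a lower limit $A_i(v)$ by

$$f_ie_i^+(B_i(v))=\kappa v,\qquad f_ie_i^-(A_i(v))=-\kappa v.$$

When there is no solution, set $B_i(v)=\infty$ or $A_i(v)=-\infty$, respectively. At most one limit is finite. The proposed converter controller is

$$P_i^{\rm inj}=\Sigma_i(r_i,V_i):=\operatorname{sat}_{[-\bar P_i,\bar P_i]}\Big(\operatorname{sat}_{[A_i(V_i),B_i(V_i)]}(r_i)\Big).\tag{7}$$

A high voltage thus limits exports, and a low voltage limits imports. This resembles voltage margin control (Nakajima and Irokawa, 1999), with the shape of the limits set by the disturbance statistics. Apart from the common gain $\kappa$, the controller uses only local data.

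By Lemma 1, $\Sigma_i(r,v)$ is locally Lipschitz and nonincreasing in $v$. It is nondecreasing and 1-Lipschitz in $r$, and

$$\Sigma_i(-\bar P_i,v)\le\Sigma_i(r,v)\le\Sigma_i(\bar P_i,v)\quad\text{for all }r,v.\tag{8}$$

To describe the steady state, define the *virtual cost* of injecting $y$ under the disturbance $\theta$:

$$W_i(y,\theta)=\begin{cases}f_i\int_y^\theta e_i^+(s)\,ds,&y\le\theta,\\[2pt] f_i\int_\theta^ye_i^-(s)\,ds,&y\ge\theta.\end{cases}$$

It is strictly convex in $y$ by Lemma 1. Its first-order condition gives

$$\Sigma_i(r,v)=\operatorname*{argmin}_{|y|\le\bar P_i}\ \{W_i(y,r)+\kappa vy\}.\tag{9}$$

For a grid cost $H$, let

$$x^*(d)=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\sum_{i=1}^nW_i(x_i,d_i)+H(x)\Big\}.\tag{10}$$

Whenever (7) is used, we take $H=H_\kappa$ in (10). For a general grid cost we use instead the centralized controller

$$P^{\rm inj}=x^*(r).\tag{11}$$

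**Lemma 2.** *(a) The map $x^*$ is well defined and continuous. There is a Borel map $\psi:\mathbb R^n\to\mathbb R^n$ with*

$$\psi(d)\in\partial H(x^*(d)),\qquad-\psi_i(d)\in\partial_yW_i(x_i^*(d),d_i).\tag{12}$$

*Both $x^*$ and $\psi$ are $O(1+|d|)$.*

*(b) For each $i$ there are real numbers $a\le b$, depending continuously on $d_{-i}$, such that*

$$x_i^*(\theta,d_{-i})=\operatorname{sat}_{[a,b]}(\theta).$$

*The function $\theta\mapsto\psi_i(\theta,d_{-i})$ is nondecreasing on $\mathbb R\setminus\{a,b\}$. It equals $-f_ie_i^-(a)$ for $\theta<a$, and $f_ie_i^+(b)$ for $\theta>b$.*

*Proof.* (a) Lemma 1 gives

$$W_i(y,\theta)\ge\tfrac12f_i\big(|y|-|\theta|-|\mathbb Ed_i|\big)_+^2,\qquad W_i(0,\theta)=O(|\theta|).$$

Hence (10) has a unique solution, and comparison with $x=0$ shows that it is $O(1+|d|)$. If $d^l\to d$, then every limit point of $x^*(d^l)$ solves (10) at $d$, since the $W_i$ are continuous and $H$ is closed. So $x^*$ is continuous.

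The $W_i$ are finite, so the subdifferential sum rule shows that (12) has a solution. The solution sets are compact and convex and have a closed graph. Their element of least norm is therefore a Borel function of $d$. The growth bound follows from $|\psi_i|\le f_i(e_i^+(x_i^*)+e_i^-(x_i^*))$.

(b) Consider

$$G(x)=-f_i\int_0^{x_i}e_i^++\sum_{j\ne i}W_j(x_j,d_j)+H(x).$$

This function is closed and strictly convex. Its first term is at least $-f_ie_i^+(0)x_i$, the sum grows quadratically in $x_{-i}$, and $x_i=-\sum_{j\ne i}x_j$ on its domain. Hence it has a unique minimizer $\hat x$. Put $b=\hat x_i$.

For $d_i=\theta$, the objective of (10) is at least $G(x)+f_i\int_0^\theta e_i^+$, with equality when $x_i\le\theta$. Thus $x^*=\hat x$ if $\theta\ge b$. Conversely, if $x_i^*<\theta$, then $x^*$ is a local minimizer of $G$, so $x^*=\hat x$ and $\theta>b$.

By symmetry there is an $a$ such that $x_i^*=a$ for $\theta\le a$, and $x_i^*>\theta$ only if $\theta<a$. If $a>b$, these statements conflict on $(b,a)$. Hence $a\le b$, and the formula for $x_i^*$ follows. For fixed $\theta>b$, the inequality $x_i^*<\theta$ persists under small changes of $d_{-i}$. So $b=x_i^*(\theta,d_{-i})$ locally, and $b$ is continuous. The same applies to $a$.

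The values of $\psi_i$ outside $[a,b]$ follow from (12). Let $\Delta$ denote the change between two values of $\theta$. Monotonicity of $\partial H$ gives $\sum_j\Delta\psi_j\Delta x_j^*\ge0$. Monotonicity of $\partial_yW_j$ gives $\Delta\psi_j\Delta x_j^*\le0$ for $j\ne i$. Hence $\Delta\psi_i\Delta x_i^*\ge0$, which proves the claimed monotonicity. ∎

### 3.2 Stability analysis

**Theorem 3.** *Consider (1), (2) and (6), with either (7) or (11). For every $d$ and every initial state, $V$ converges and*

$$\omega\to0,\qquad P^{\rm inj}\to x^*(d),\qquad P^{\rm gen}\to x^*(d)-d.$$

*Proof.* Inserting (6) in (2) gives

$$m_i\ddot\eta_i+K_i^\omega\dot\eta_i+K_i^I\eta_i=d_i.\tag{13}$$

Hence $\omega\to0$ and $r\to d$ exponentially. The rest of the proof uses only this property of $r$.

Under (11), continuity gives $P^{\rm inj}\to x^*(d)$. The charge $1_n^TCV$ is constant and the other modes of (1) are stable, so $V$ converges.

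Now consider (7), and write $x^*=x^*(d)$. By (9), the optimality conditions of (10) state that $x^*=\Sigma(d,V^*)$ for some $V^*=\mathcal L_R^\dagger x^*+\lambda1_n$. Here $\kappa\lambda$ is the multiplier of the balance constraint. Thus

$$\Sigma(d,V^*)=x^*=\mathcal L_RV^*.\tag{14}$$

For any $V^*$ satisfying (14), let $\tilde V=V-V^*$ and $Q=\frac12\tilde V^TC\tilde V$. Then

$$\dot Q\le-D(V)+|\tilde V||r-d|,$$

where

$$D(V)=\tilde V^T\mathcal L_R\tilde V+\sum_i\tilde V_i\big(x_i^*-\Sigma_i(d_i,V_i)\big).$$

Every term of $D$ is nonnegative, since $\Sigma_i$ is nonincreasing in the voltage. As $|r-d|$ is integrable, $V$ is bounded, $Q$ converges, and $D(V(t))$ is integrable. So $V$ has a limit point $V^\infty$ with $D(V^\infty)=0$.

It follows that $V^\infty-V^*=c1_n$, and that $c\,(x_i^*-\Sigma_i(d_i,V_i^\infty))=0$ for every $i$. Whether or not $c=0$, the point $V^\infty$ satisfies (14). Repeat the argument with $V^*=V^\infty$. Then $Q$ converges and has zero as a limit point. Hence $V\to V^\infty$ and $P^{\rm inj}\to x^*$. ∎

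### 3.3 Incentive analysis

The next proof uses the fact that (1) preserves order. This prevents an operator from exceeding its limit on average, even by oscillating its request.

**Theorem 4.** *For every initial state, (6) together with either (7) or (11) is self-enforcing.*

*Proof.* Fix $d$ and $i$, and take $a,b$ from Lemma 2. By Theorem 3, the prescribed strategy costs

$$J_i^*(d)=\tfrac12f_i\operatorname{dist}(d_i,[a,b])^2.\tag{15}$$

Let operator $i$ deviate arbitrarily. Equation (13) still holds for $j\ne i$, so $r_{-i}\to d_{-i}$ exponentially. We claim that $P_i^{\rm inj}$ is bounded and that

$$a\le\liminf_{T\to\infty}\langle P_i^{\rm inj}\rangle_T\le\limsup_{T\to\infty}\langle P_i^{\rm inj}\rangle_T\le b.\tag{16}$$

Under (11), this follows from the continuity of $a$ and $b$. Under (7), boundedness is clear. Put $r^+=(\bar P_i,r_{-i})$, and let $Z$ solve

$$C\dot Z=-\mathcal L_RZ+\Sigma(r^+,Z),\qquad Z(0)=V(0).$$

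With $I(t)=\{j:V_j>Z_j\}$, we have almost everywhere

$$\frac d{dt}\sum_jC_j(V_j-Z_j)_+=-\sum_{j\in I}\big(\mathcal L_R(V-Z)\big)_j+\sum_{j\in I}\big(\Sigma_j(r_j,V_j)-\Sigma_j(r_j^+,Z_j)\big)\le0.\tag{17}$$

Indeed, lines inside $I$ cancel in the first sum, and each line leaving $I$ contributes positively to that sum. The terms of the second sum are nonpositive by (8) and monotonicity in the voltage.

Thus $V\le Z$, and so $P_j^{\rm inj}\ge\Sigma_j(r_j,Z_j)$ for $j\ne i$. Summing the voltage equations and integrating gives

$$\int_0^T\big(P_i^{\rm inj}-\Sigma_i(\bar P_i,Z_i)\big)dt\le1_n^TC\big(V(T)-Z(T)\big)\le0.$$

By the proof of Theorem 3, $\Sigma_i(\bar P_i,Z_i)\to x_i^*(\bar P_i,d_{-i})\le b$. This proves the upper bound in (16). The lower bound is symmetric.

We may assume that the cost $J_i$ of the deviation is finite. Choose $T_l\to\infty$ along which the limit in (3) is attained. By (2), $\int_0^{T_l}\dot\omega_i^2\le cT_l$ for some $c>0$.

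Suppose that $|\omega_i(T_l)|\ge\varepsilon T_l$ for some $\varepsilon>0$ and infinitely many $l$. By Cauchy–Schwarz, $|\omega_i|\ge\varepsilon T_l/2$ on the last fraction $\min(1,\varepsilon^2/(4c))$ of $[0,T_l]$. Then $\langle g_i(\omega_i)\rangle_{T_l}$ is unbounded, which is a contradiction. Hence $\omega_i(T_l)=o(T_l)$, and (2) gives

$$\langle P_i^{\rm gen}\rangle_{T_l}=\langle P_i^{\rm inj}\rangle_{T_l}-d_i+o(1).$$

Jensen's inequality and (16) now yield $J_i\ge J_i^*(d)$. ∎

The decentralized controller also gives guarantees that do not depend on the behaviour of the other areas.

**Corollary 5.** *Under (7), suppose that all voltages start in*

$$\Big[-\max_if_ie_i^-(0)/\kappa,\ \ \max_if_ie_i^+(0)/\kappa\Big].$$

*Then they remain there, whatever the disturbances and strategies. Suppose further that $f_ie_i^+(0)$ and $f_ie_i^-(0)$ do not depend on $i$. Then, at every instant, an area that follows (6) has the same frequency as it would have in isolation under the same PI law, and no larger $|P_i^{\rm gen}|$.*

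*Proof.* Let $\bar v$ be the upper endpoint. If $V_j>\bar v$, then $B_j(V_j)<0$ and $P_j^{\rm inj}\le0$. The computation in (17) shows that $\sum_jC_j(V_j-\bar v)_+$ is nonincreasing. The lower endpoint is symmetric.

Under the further hypothesis, $A_i\le0\le B_i$ throughout the interval. So $P_i^{\rm inj}$ lies between $0$ and $r_i$, and $|P_i^{\rm gen}|\le|r_i|$. By (13), $\omega_i$ and $-r_i$ are the frequency and generation of the isolated area. ∎

### 3.4 Optimality analysis

We now bound the cost of an arbitrary design. The first step is the envelope argument of mechanism design (Myerson, 1981). It needs no assumption on the distribution of $d$.

**Lemma 6.** *In a self-enforcing design, fix $d_{-i}$. As a function of $d_i$, $x_i$ is nondecreasing, and $J_i$ is locally Lipschitz with derivative $f_iu_i$ almost everywhere.*

*Proof.* An operator with disturbance $\theta$ can run the strategy prescribed for $\theta'$ and add $\theta'-\theta$ to its generation. By (2), all other signals are then exactly those for the disturbance $\theta'$. This imitation is not profitable, so

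$$J_i(\theta)\le\tfrac12f_i\big(\theta-x_i(\theta')\big)^2+g_i(\omega_i^\infty(\theta')).\tag{18}$$

By (4), this says that $f_ix_i(\theta')$ is a subgradient of $\frac12f_i\theta^2-J_i(\theta)$ at every $\theta'$. That function is therefore convex, and the claims follow. ∎

The next inequality is the core of the proof. Its multiplier $\psi$ may vary with the disturbance, which allows us to treat the $n$ areas one at a time.

**Lemma 7.** *Let $p$ be a density as in Assumption 1, and let $a\le b$. Let $\psi$ be nondecreasing on $\mathbb R\setminus\{a,b\}$, equal to $-e^-(a)$ below $a$, and equal to $e^+(b)$ above $b$. Let $u(\theta)=\theta-y(\theta)$ with $y$ nondecreasing. Let $\Phi$ be locally Lipschitz, with*

$$\Phi'=u\ \text{ a.e.},\qquad\Phi\ge\tfrac12u^2,\qquad\int\Phi p<\infty.$$

*Put $u^*(\theta)=\theta-\operatorname{sat}_{[a,b]}(\theta)$ and $\Phi^*=\frac12(u^*)^2$. Then*

$$\int(\Phi-\psi u)p\ \ge\ \int(\Phi^*-\psi u^*)p,\tag{19}$$

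*and equality implies $\Phi=\Phi^*$.*

*Proof.* For $c\in[a,b]$, let $\psi_c$ equal $-e^-(a)$ below $c$ and $e^+(b)$ above $c$. The function

$$\frac{\psi+e^-(a)}{e^+(b)+e^-(a)}$$

agrees almost everywhere with the distribution function of a probability measure $\nu$ on $[a,b]$. Hence $\psi=\int\psi_c\,d\nu(c)$ almost everywhere. By Fubini's theorem it suffices to treat $\psi=\psi_c$, both for the inequality and for the case of equality. We treat the integrals over $(c,\infty)$. Those over $(-\infty,c)$ follow by reflection.

Put $\mu=e^+(b)$ and $\Lambda=\bar F-\mu p=(1-\mu h)\bar F$. Integration by parts gives

$$\int_c^b(\Phi-\mu u)p=\mu p(c)\Phi(c)-\mu p(b)\Phi(b)+\int_c^b\Phi\,(1-\mu U')p.$$

Fubini's theorem gives

$$\int_b^\infty(\Phi-\mu u)p=\Phi(b)\bar F(b)+\int_b^\infty u\Lambda.$$

It applies because $\int|u|p<\infty$ and $\bar F\le p/h(b)$ on $[b,\infty)$. Adding these identities and subtracting the same ones for $\Phi^*$, we obtain

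$$\begin{aligned}\int_c^\infty\big[(\Phi-\mu u)-(\Phi^*-\mu u^*)\big]p={}&\mu p(c)\Phi(c)+\int_c^b\Phi\,(1-\mu U')p\\&+\Lambda(b)\Phi(b)+\int_b^\infty(b-y)\Lambda.\end{aligned}\tag{20}$$

By Lemma 1, $\mu U'(\theta)\le\mu U'(b)<\mu h(b)<1$ for $\theta\le b$. Thus $1-\mu U'>0$ on $[c,b]$ and $\Lambda(b)>0$. The first three terms on the right of (20) are therefore nonnegative.

For the last term, the definition of $\mu$ gives $\int_b^\infty\Lambda=0$. Since $h$ is strictly increasing, $\Lambda$ changes sign exactly once on $(b,\infty)$, from positive to negative, at some $\theta_0$. As $y$ is nondecreasing,

$$\int_b^\infty(b-y)\Lambda=\int_b^\infty\big(y(\theta_0)-y\big)\Lambda\ge0.$$

This proves the inequality.

If equality holds, then $\Phi=0$ on $[c,b]$ and $y$ is constant on $(b,\infty)$. Since $u^2\le2\Phi\to0$ as $\theta\downarrow b$, this constant is $b$. Integrating $\Phi'=u$ gives $\Phi=\Phi^*$ on $[c,\infty)$. ∎

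We can now state the main result.

**Theorem 8.** *Let Assumption 1 hold, and let $H$ be any grid cost. Every self-enforcing design satisfies*

$$\mathcal J\ \ge\ \mathcal J^*:=\mathbb E\,\min_{x\in\mathbb R^n}\Big\{\sum_{i=1}^nW_i(x_i,d_i)+H(x)\Big\}.\tag{21}$$

*Equality holds if and only if $x(d)=x^*(d)$ and $\omega^\infty(d)=0$ for almost every $d$. In particular, (6) and (11) achieve Objective 1 for every $H$. For $H=H_\kappa$, so does the communication-free controller (6)–(7).*

*Proof.* We first evaluate the proposed designs. Condition on $d_{-i}$. By independence, $d_i$ still has density $p_i$. By Lemma 2(b) and Fubini's theorem,

$$\mathbb E\big[W_i(x_i^*,d_i)\mathbf 1_{d_i>b}\big]=f_i\int_b^\infty e_i^+\bar F_i=f_i\int_b^\infty\mathbb E(d_i-s)_+\,ds=\tfrac12f_i\mathbb E(d_i-b)_+^2.$$

The event $d_i<a$ is symmetric, and $W_i(x_i^*,d_i)=0$ for $d_i\in[a,b]$. By (15), $\mathbb EW_i(x_i^*,d_i)=\mathbb EJ_i^*$. Hence a design with $x=x^*$ and $\omega^\infty=0$ almost everywhere costs exactly $\mathcal J^*$, which is finite.

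Now take any self-enforcing design with $\mathcal J<\infty$. By (4), $x$ is square integrable, and so are $x^*$ and $\psi$ by Lemma 2(a). For almost every $d_{-i}$, Lemmas 2(b) and 6 allow us to apply Lemma 7 with $\Phi=J_i/f_i$ and multiplier $\psi_i/f_i$. Integrating over $d_{-i}$ gives

$$\mathbb E[J_i-J_i^*]\ge\mathbb E\big[\psi_i\,(x_i^*-x_i)\big].\tag{22}$$

Since $\psi\in\partial H(x^*)$, we also have

$$\mathbb E[H(x)-H(x^*)]\ge\mathbb E\big[\psi^T(x-x^*)\big].$$

Adding these $n+1$ inequalities proves (21).

If $\mathcal J=\mathcal J^*$, then (22) is an equality for each $i$. By Lemma 7, $J_i(\cdot,d_{-i})=J_i^*(\cdot,d_{-i})$ for almost every $d_{-i}$. Differentiating in $d_i$ gives $x_i=x_i^*$ almost everywhere, and then (4) gives $\omega_i^\infty=0$. The final claims follow from Theorems 3 and 4. ∎

**Remark 2.** The optimum does not depend on the $g_i$. A static frequency error never helps, however cheap or expensive it is. Theorems 3 and 4 hold for every $d$, so tuning the controller to incorrect densities that satisfy Assumption 1 affects only optimality.

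**Remark 3.** Multiplying $f_i$ and $g_i$ by $w_i>0$ does not change which designs are self-enforcing. Theorem 8 therefore solves every positively weighted version of Objective 1. For densities symmetric about zero, the weights $w_i=1/(f_i\mathbb E|d_i|)$ meet the hypothesis of Corollary 5. With these weights, no area loses by joining the controller (6)–(7).

The bound also survives a weaker notion of equilibrium, because an operator can experiment at no long-run cost.

**Proposition 9.** *Let Assumption 1 hold. Consider a design given by time-invariant state equations, in which $\omega$, $V$, $P^{\rm gen}$ and $P^{\rm inj}$ converge for every $d$ and every initial state. Suppose that $x$ and $\omega^\infty$ are continuous in $d$ and independent of the initial state. If no operator can lower its expected cost $\mathbb EJ_i$ unilaterally, then $\mathcal J\ge\mathcal J^*$.*

*Proof.* Assume $\mathcal J<\infty$. The proof of (21) used the equilibrium property only through (18), so we show that (18) holds.

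Suppose that it fails at some $(\theta,\theta',d_{-i})$. Put $\delta=\theta'-\theta$ and $I=[\theta-1,\theta+1]$. Let $\Gamma(d)$ be the saving from imitating $d_i+\delta$. This function is continuous and is positive at $(\theta,d_{-i})$. It is integrable on $\{d_i\in I\}$, because

$$|\Gamma(d)|\le J_i(d)+2J_i(d_i+\delta,d_{-i})+f_i\delta^2$$

and $p_i(s)/p_i(s+\delta)$ is bounded on $I$.

When $d_i\in I$, let the operator comply until time $T_1$ and imitate until time $T_2$. It then keeps whichever behaviour had the lower running cost at the end of its trial. Its saving is either $0$ or $\Gamma(d)$.

For each $d$, the saving equals $\Gamma(d)_+$ once $T_1$, and then $T_2$, is large enough. Applying Fatou's lemma twice, the iterated lower limit of the expected saving is at least $\mathbb E[\Gamma_+\mathbf 1_{d_i\in I}]>0$. This is a contradiction. ∎

## 4. Comparison with pooling and linear control

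In this section $H(x)=0$ whenever $1_n^Tx=0$, as in the generation objective of Andreasson et al. (2015). Let $S=1_n^Td$ be the total imbalance. An isolated area that restores its frequency has cost $\frac12f_id_i^2$.

**Theorem 10.** *Suppose that, in a self-enforcing design, the steady-state generation depends on $d$ only through $S$. Then*

$$\sum_{i=1}^n\frac{J_i(d)}{f_i}\ge\frac{S^2}2\qquad\text{for every }d.\tag{23}$$

*In particular, let the $d_i$ be independent, with zero means and finite variances. If one area has a lower expected cost than in isolation, then another has a higher one.*

*Proof.* Write $u_i=\rho_i(S)$. Power balance gives $\sum_i\rho_i(s)=s$. Integrate the derivative in Lemma 6, starting from the value of $d_i$ at which $S=0$. Since $J_i\ge0$ there, $J_i(d)\ge f_i\int_0^S\rho_i$. Summing over $i$ proves (23). The last claim follows from $\mathbb ES^2=\sum_i\mathbb Ed_i^2$. ∎

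The objective of Andreasson et al. (2015) requires $\omega^\infty=0$ and $u_i=\alpha_iS$, where $\alpha_i=f_i^{-1}/\sum_jf_j^{-1}$. Since $\sum_i\alpha_i^2<1$, this contradicts (23). No self-enforcing design meets that objective.

Theorem 10 also applies to exact AC emulation, which is their converter controller with $\gamma=0$. In steady state, that controller makes all frequencies fixed positive multiples of one number. If the operators use fixed, strictly decreasing droop characteristics, linear or not, then this number is determined by $S$. Any self-enforcing choice of such characteristics is thus subject to (23).

From now on let $f_i=f$, and let the $d_i$ be independent with mean zero and variance $\sigma^2>0$. Full cooperation costs $\mathcal J^{\rm coop}=\frac12f\sigma^2$, and isolation costs $n\mathcal J^{\rm coop}$. The designs of Theorem 10 cost at least as much as isolation. A weaker linear coupling does better.

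**Theorem 11.** *In this setting, every self-enforcing design with linear $x(d)$ satisfies*

$$\mathcal J\ge\frac{2n}{1+\sqrt n}\,\mathcal J^{\rm coop}.$$

*If $g_i(\omega)=\frac12q\omega^2$ for all $i$, equality is attained by the self-enforcing design*

$$P_i^{\rm gen}=-k\omega_i,\qquad P_i^{\rm inj}=\sqrt n\,k\Big(\omega_i-\frac1n\sum_j\omega_j\Big),\qquad k=\sqrt{\frac q{f(\sqrt n-1)}}.\tag{24}$$

*Proof.* Write $u=Md$. Each column of $M$ sums to one. By Lemma 6, $J_i$ is a nonnegative polynomial in $d_i$ with derivative $fu_i$. So either row $i$ of $M$ vanishes, or $M_{ii}>0$ and $J_i\ge fu_i^2/(2M_{ii})$.

Let $\tau=\operatorname{tr}M>0$. Summing over the nonzero rows and using Cauchy–Schwarz,

$$\frac{\mathcal J}{\mathcal J^{\rm coop}}\ge\tau+\sum_{i\ne j}\frac{M_{ij}^2}{M_{ii}}\ge\tau+\frac{(n-\tau)^2}{(n-1)\tau}=\frac n{n-1}\Big(\tau+\frac n\tau-2\Big)\ge\frac{2n}{1+\sqrt n}.$$

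Under (24), put $\Pi=I_n-\frac1n1_n1_n^T$. The frequencies obey the stable system

$$\operatorname{diag}(m_i)\,\dot\omega=-k(I_n+\sqrt n\,\Pi)\omega+d.$$

The injections converge and sum to zero, so $V$ converges. Here $M=(I_n+\sqrt n\,\Pi)^{-1}$, which has $M_{ii}=n^{-1/2}$ and $\operatorname{tr}M^2=2\sqrt n/(1+\sqrt n)$. Since $J_i=\frac12f\sqrt n\,u_i^2$, the bound is met.

Finally, consider a deviation $P_i^{\rm gen}=-k\omega_i+z(t)$ with finite cost, attained along times $T_l$. Then $\int_0^{T_l}z^2=O(T_l)$, so $\omega(T_l)=O(\sqrt{T_l})$ by stability. The averages $\bar z=\langle z\rangle_{T_l}$ are bounded, and averaging the dynamics gives

$$k\langle\omega_i\rangle_{T_l}=u_i+n^{-1/2}\bar z+o(1).$$

By Jensen's inequality, the average cost is, up to $o(1)$, at least

$$\frac f2\Big[\big(u_i-(1-n^{-1/2})\bar z\big)^2+(\sqrt n-1)\big(u_i+n^{-1/2}\bar z\big)^2\Big].$$

The cross terms cancel, so this is at least $\frac12f\sqrt n\,u_i^2$. ∎

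We conclude by evaluating the optimum (21) for many areas.

**Corollary 12.** *In the same setting, if the $d_i$ are Gaussian, then*

$$\frac{\mathcal J^*}{\mathcal J^{\rm coop}}\sim\sqrt{\frac{8n}{\pi\ln n}}\qquad\text{as }n\to\infty.$$

*If they are logistic, the ratio is of exact order $\sqrt n$.*

*Proof.* In the Gaussian case, scale so that $f=\sigma=1$. Let $\Omega(d)$ be the minimum in (21), and let $N(s)=\sum_i(d_i-s)_+$. By symmetry, $\mathcal J^*=2\mathbb E[\Omega\mathbf 1_{S>0}]$.

For $S>0$ there is a unique $\lambda\ge0$ with $N(\lambda)=S$. The point $x_i^*=\min(d_i,\lambda)$ satisfies (12) with $\psi=e^+(\lambda)1_n$. This allocation is Sprumont's uniform rule. Thus $\Omega$ is the integral of the decreasing function $e^+$ over intervals in $[\lambda,\infty)$ of total length $S$. A length of at most $N(s)$ lies above $s$, and $N(s)\ge S$ implies $\lambda\ge s$. Hence, for every $s$,

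$$e^+(s)\big(S-N(s)\big)\le\Omega\le e^+(s)S+e^+(0)S\,\mathbf 1_{N(s)<S}.\tag{25}$$

Fix $\varepsilon\in(0,1)$ and let $s_\pm=(1\pm\varepsilon)\sqrt{\ln n}$. As $s\to\infty$, we have $e^+(s)\sim1/s$ and $\ln\mathbb E(d_i-s)_+\sim-s^2/2$. Therefore $\mathbb EN(s_+)=o(\sqrt n)$, and $\mathbb EN(s_-)\ge n^{(1+\varepsilon)/2}$ for large $n$.

The variable $S-N(s_-)=\sum_i\min(d_i,s_-)$ has variance at most $n$. By Chebyshev's inequality it is positive with probability at most $n^{-\varepsilon}$. By Cauchy–Schwarz, the last term of (25) at $s_-$ then contributes $O(n^{(1-\varepsilon)/2})$ to the expectation.

Use $s_+$ in the lower bound of (25) and $s_-$ in the upper bound. Since $\mathbb ES_+=\sqrt{n/(2\pi)}$ and $\varepsilon$ is arbitrary, $\mathcal J^*\sim\sqrt{2n/(\pi\ln n)}$. Dividing by $\mathcal J^{\rm coop}=\frac12$ proves the first claim.

For the standard logistic density, $h<1$, so $e^\pm>1$. Hence $\mathcal J^*\ge f\,\mathbb E|S|$, which is of order $\sqrt n$ by the central limit theorem. Theorems 8 and 11 give a matching upper bound, because $\mathcal J^*$ does not depend on the $g_i$. ∎

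Linear control is already suboptimal for two Gaussian areas. There $x^*$ cancels opposite imbalances as far as possible, and exchanges nothing when the signs agree. The resulting costs are as follows.

| Design | $\mathcal J/\mathcal J^{\rm coop}$ for $n=2$ | Large $n$ |
|---|---|---|
| Isolated areas | $2$ | $n$ |
| Self-enforcing, generation depends only on $S$ | $\ge2$ | $\ge n$ |
| Best self-enforcing linear design (quadratic $g_i$) | $4/(1+\sqrt2)\approx1.66$ | $\sim2\sqrt n$ |
| Best self-enforcing design | $2-2/\pi\approx1.36$ | $\sim\sqrt{8n/(\pi\ln n)}$ |
| Full cooperation (not self-enforcing) | $1$ | $1$ |

## 5. Discussion and Conclusions

We have determined the least expected cost at which self-interested AC areas can balance independent, strictly log-concave disturbances through an MTDC grid without payments. With line losses and converter ratings as the grid cost, local PI control with voltage-dependent limits is optimal, and communication cannot improve on it. The ability of a converter to refuse power is what makes this possible. Exact AC emulation gives up that ability.

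Under the hypothesis of Corollary 5, every optimal injection lies between $0$ and $d_i$. The areas then cancel opposite imbalances, but none activates reserves for another. This is a form of imbalance netting, which is already practised between European control areas (Tosatto et al., 2020). Theorem 8 shows that in this case no self-enforcing scheme is cheaper, and it specifies how the netting should be rationed.

The results have limits. The model is linearized and has no line inductances or frequency-dependent loads. Losses enter the cost but not the power balance. The DC voltage level carries the rationing signal, so it is bounded but is not restored. We do not exclude other equilibria or profitable coalitions. Optimality remains open for correlated disturbances and for rare large outages, whose distributions are not log-concave. Finally, if disturbances are redrawn repeatedly, a controller can link decisions over time (Jackson and Sonnenschein, 2007), and (21) need not apply.

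## References

Alonso, R., Brocas, I., and Carrillo, J.D. (2014). Resource allocation in the brain. *Review of Economic Studies*, 81(2).

Amador, M. and Bagwell, K. (2013). The theory of optimal delegation with an application to tariff caps. *Econometrica*, 81(4).

Andreasson, M., Wiget, R., Dimarogonas, D.V., Johansson, K.H., and Andersson, G. (2015). Coordinated frequency control through MTDC transmission systems. arXiv:1505.07402.

Andreasson, M., Wiget, R., Dimarogonas, D.V., Johansson, K.H., and Andersson, G. (2017). Distributed frequency control through MTDC transmission systems. *IEEE Transactions on Power Systems*, 32(1). arXiv:1507.01958.

Chen, S. (2026). Individual incentives and uniform gains under symmetric constraints. arXiv:2611.12151.

Dai, J., Phulpin, Y., Sarlette, A., and Ernst, D. (2010). Impact of delays on a consensus-based primary frequency control scheme for AC systems connected by a multi-terminal HVDC grid. *IREP Symposium on Bulk Power System Dynamics and Control*.

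Gan, T., Hu, J., and Weng, X. (2023). Optimal contingent delegation. *Journal of Economic Theory*, 208, 105597.

Hartline, J.D. and Roughgarden, T. (2008). Optimal mechanism design and money burning. *ACM Symposium on Theory of Computing*. arXiv:0804.2097.

Jackson, M.O. and Sonnenschein, H.F. (2007). Overcoming incentive constraints by linking decisions. *Econometrica*, 75(1).

Liu, Y. et al. (2022). Incentive mechanism design for emergency frequency control in multi-infeed hybrid AC-DC system. arXiv:2205.14399.

Moulin, H. (2017). One-dimensional mechanism design. *Theoretical Economics*, 12(2).

Myerson, R.B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1).

Nakajima, T. and Irokawa, S. (1999). A control system for HVDC transmission by voltage sourced converters. *IEEE Power Engineering Society Summer Meeting*.

Sprumont, Y. (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica*, 59(2).

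Tosatto, A. et al. (2020). Sharing reserves through HVDC: Potential cost savings in the Nordic countries. arXiv:2001.00664.

Watson, J.D. and Lestas, I. (2021). Frequency and voltage regulation in hybrid AC/DC networks. *IEEE Transactions on Control Systems Technology*, 29(5). arXiv:1812.10189.
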